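# A short proof of norm convergence for random products of projective mappings under innate bounded regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a closed subset $D$ of a Hilbert space, all projective with respect to one common fixed point. Let $r\colon\mathbb N\to\{1,\dots,N\}$ take each value infinitely often. We give a short, self-contained proof of Bauschke's theorem:

> If the fixed point sets are innately boundedly regular, then every sequence with $x_0\in D$ and $x_{n+1}=T_{r(n)}x_n$ converges in norm, and its limit lies in the quasi-projection of $x_0$ onto the set of common fixed points.

The original induction over words is replaced by the choice of one maximal set of indices. Bounded regularity is needed only for the subfamilies that contain one prescribed set. Hence the same proof covers the case in which one fixed point set is boundedly compact.

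## 1. Introduction, facts, and notation

Many feasibility problems ask for a common fixed point of finitely many mappings. Let $D$ be a nonempty closed subset of a real Hilbert space $X$, and let $T_1,\dots,T_N\colon D\to D$ be *nonexpansive*, that is, 1-Lipschitz. Their fixed point sets $C_i:=\operatorname{Fix}T_i$ are closed, and we assume that their intersection $C$ is nonempty. Call $r\colon\mathbb N\to\{1,\dots,N\}$ a *random mapping* if $r^{-1}(i)$ is infinite for each $i$. It generates the *random sequences*

$$x_0\in D,\qquad x_{n+1}:=T_{r(n)}x_n\quad(n\ge0).$$

Whether these converge in norm depends on the geometry of the sets. For projections onto closed convex sets, the following results are representative.

*Amemiya and Ando* [2]: For subspaces, random sequences converge weakly.

*Kopecká and Paszkiewicz* [15]: Norm convergence can fail for three subspaces.

*Bruck* [9]: Norm convergence holds when one of the sets is compact.

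*Elsner, Koltracht and Neumann* [10], *Tseng* [16]: Norm convergence holds in finite dimensions.

*Bauschke* [4, Theorem 3.3]: Norm convergence holds when $(C_1,\dots,C_N)$ is innately boundedly regular. The projections may be replaced by any mappings that are projective with respect to a common fixed point.

*Güntürk and Thao* [11]: For innately regular subspaces, $\sum_n\|x_{n+1}-x_n\|^\gamma<\infty$ for every $\gamma>0$. Bauschke and Tung [7] obtain the same conclusion for polyhedral cones.

Related results concern quasi-nonexpansive mappings [1], metric spaces [12], and averaged mappings [6, Theorem 7.14].

*Our aim is to prove Bauschke's theorem, in its full generality, directly from the definitions.*

The idea is to take a maximal set $J$ of indices such that a subsequence of $(x_n)$ approaches $\bigcap_{j\in J}C_j$. Steps with indices in $J$ cannot increase the distance to this intersection. At the first step with an index $i\notin J$, the iterate is close to $C_i$ as well, and regularity lets us add $i$ to $J$.

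Waiting for the first index outside a given set is an old device. It is the usual way to treat a cluster point in finite dimensions (compare [10, 16]), and the proof in [4] likewise cuts a word at the first occurrence of a letter. Sets of indices attached to iterates or to weak cluster points also appear in [13, Section 2] and [8]. Our contribution is to apply this device to distances from partial intersections, where no cluster point is required. We know of no earlier proof of the theorem along these lines, although we have seen [1] and [12] only in abstract.

Section 2 recalls the definitions and proves one standard lemma. Section 3 gives the proof of the theorem, followed by examples. The next fact is used only in the examples.

**Fact 1.1** (see [5, Lemma 2.4]). Let $P_S$ be the projection onto a nonempty closed convex set $S\subseteq X$, and let $0<\alpha<2$. The *relaxed projection* $R:=(1-\alpha)\mathrm{Id}+\alpha P_S$ is nonexpansive, $\operatorname{Fix}R=S$, and

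$$\alpha(2-\alpha)\|x-P_Sx\|^2\le\|x-z\|^2-\|Rx-z\|^2\qquad(x\in X,\ z\in S).$$

We write $d(x,S):=\inf_{z\in S}\|x-z\|$ and, for nonempty $J\subseteq\{1,\dots,N\}$,

$$C_J:=\bigcap_{j\in J}C_j .$$

## 2. Four standard tools

The terminology is that of [4].

**Definition 2.1** (Tool 1: bounded regularity). The family $(C_j)_{j\in J}$ is *boundedly regular* if every bounded sequence $(y_k)$ in $X$ with $d(y_k,C_j)\to0$ for each $j\in J$ satisfies $d(y_k,C_J)\to0$. The tuple $(C_1,\dots,C_N)$ is *innately boundedly regular* if this holds for every nonempty $J$.

**Definition 2.2** (Tool 2: projective mappings). A nonexpansive mapping $T\colon D\to D$ is *projective with respect to* $c\in\operatorname{Fix}T$ if every bounded sequence $(y_k)$ in $D$ with $\|y_k-c\|-\|Ty_k-c\|\to0$ satisfies $d(y_k,\operatorname{Fix}T)\to0$.

**Definition 2.3** (Tool 3: the quasi-projection of Baillon and Bruck [3]). For $x_0\in X$, put

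$$\mathscr Q_Cx_0:=\{x\in C:\ \|x-z\|\le\|x_0-z\|\text{ for all }z\in C\}.$$

**Definition 2.4** (Tool 4: Fejér monotonicity). A sequence $(x_n)$ is *Fejér monotone* with respect to $C$ if $(\|x_n-z\|)_n$ is nonincreasing for each $z\in C$.

The following lemma is well known.

**Lemma 2.5.** *If $(x_n)$ is Fejér monotone with respect to $C$ and $\liminf_n d(x_n,C)=0$, then $(x_n)$ converges in norm to a point of $\mathscr Q_Cx_0$.*

*Proof.* Given $\varepsilon>0$, some term of the sequence lies within $\varepsilon$ of a point of $C$, and all later terms stay within $\varepsilon$ of that point. So $(x_n)$ is Cauchy, and its limit $x$ belongs to the closed set $C$. For each $z\in C$, letting $n\to\infty$ in $\|x_n-z\|\le\|x_0-z\|$ gives $\|x-z\|\le\|x_0-z\|$. □

## 3. The main result

**Hypothesis.** The set $D\subseteq X$ is nonempty and closed. The nonexpansive mappings $T_1,\dots,T_N\colon D\to D$ are projective with respect to one point $c\in C$, and

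$$(C_j)_{j\in J}\ \text{ is boundedly regular whenever }\ 1\in J\subseteq\{1,\dots,N\}.\tag{R}$$

Innate bounded regularity implies (R), so the hypothesis of [4, Section 3] implies ours.

**Proposition 3.1.** *Under the hypothesis, every random sequence $(x_n)$ is Fejér monotone with respect to $C$ and satisfies $\liminf_n d(x_n,C)=0$.*

*Proof.* Nonexpansiveness gives

$$\|x_{n+1}-z\|\le\|x_n-z\|\qquad\text{for all }z\in C_{r(n)}.\tag{1}$$

In particular, $(x_n)$ is Fejér monotone with respect to $C$. Thus $(x_n)$ is bounded and $\|x_n-c\|-\|x_{n+1}-c\|\to0$. For each of the finitely many $i$, apply the projectivity of $T_i$ to the subsequence on which $r(n)=i$. This yields

$$d(x_n,C_{r(n)})\to0.\tag{2}$$

Call a nonempty set $J$ of indices *approached* if $\liminf_n d(x_n,C_J)=0$. Since $r(n)=1$ infinitely often, $\{1\}$ is approached by (2). Let $J$ be a maximal approached set containing $1$. We must show that $J=\{1,\dots,N\}$, so suppose otherwise.

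Choose $n_k\to\infty$ with $d(x_{n_k},C_J)\to0$. Let $m_k$ be the least $m\ge n_k$ with $r(m)\notin J$, which exists because $r$ is a random mapping. For $n_k\le n<m_k$ we have $C_J\subseteq C_{r(n)}$, so (1) gives

$$d(x_{m_k},C_J)\le d(x_{n_k},C_J)\to0.\tag{3}$$

After passing to a subsequence, $r(m_k)$ equals a fixed index $i\notin J$. Then $d(x_{m_k},C_j)\to0$ for each $j\in J$ by (3), and for $j=i$ by (2). Now (R) gives $d(x_{m_k},C_{J\cup\{i\}})\to0$. Since $m_k\to\infty$, the set $J\cup\{i\}$ is approached, contrary to the maximality of $J$. □

**Theorem 3.2.** *Under the hypothesis, for every random mapping $r$ and every $x_0\in D$, the sequence $x_{n+1}:=T_{r(n)}x_n$ converges in norm to a point of $\mathscr Q_Cx_0$.*

*Proof.* Combine Proposition 3.1 and Lemma 2.5. □

**Remark 3.3.** Theorem 3.2 contains [4, Theorem 3.3]. The proof there rests on [4, Proposition 3.2], which states that $y_k-W_ky_k\to0$ whenever $(y_k)$ is bounded, the $W_k$ are finite products of the $T_i$, and $\|y_k-c\|-\|W_ky_k-c\|\to0$. That proposition is proved by induction on the number of distinct factors, using condition (S) and the estimate $\|x-Tx\|\le2d(x,\operatorname{Fix}T)$. A further step treats products in which every factor occurs.

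Those displacement estimates serve to carry information back to the point where a word starts. In (3), the point under consideration moves forward with the iteration instead, and monotonicity suffices. We therefore neither need nor reprove the statement about words.

**Remark 3.4.** Neither the inner product nor the linear structure was used. Nonexpansiveness entered only through (1) and the closedness of the $C_i$. The same proof thus works in any complete metric space, for self-mappings with closed fixed point sets that do not increase distances to their own fixed points. One still requires (R), and the implication in Definition 2.2 at one common fixed point.

**Example 3.5** ("Relaxed projections"). Let $C_1,\dots,C_N$ be closed convex sets that have a common point and satisfy (R), and let $T_i$ be a relaxed projection onto $C_i$. Factoring the difference of squares in Fact 1.1 shows that $T_i$ is projective with respect to each point of $C_i$. Hence every random sequence converges in norm to a point of $\mathscr Q_Cx_0$.

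**Example 3.6** ("One compact set"). If $C_1$ is boundedly compact, then (R) holds. Indeed, let $1\in J$, and let $(y_k)$ be bounded with $d(y_k,C_j)\to0$ for each $j\in J$. Choose $z_k\in C_1$ with $y_k-z_k\to0$. Since $(z_k)$ is bounded, every subsequence of $(y_k)$ has a further subsequence that converges in norm. Its limit lies in each of the closed sets $C_j$, $j\in J$. Therefore $d(y_k,C_J)\to0$.

**Remark 3.7.** Examples 3.5 and 3.6 recover the result of Bruck on projections quoted in Section 1. They also show that (R) is strictly weaker than innate bounded regularity. In $\ell_2$, with unit vectors $e_1,e_2,\dots$, let $C_1$ be any line through $0$, and put

$$C_2:=\{\xi:\ \xi_{2k}=0\text{ for all }k\ge1\},\qquad C_3:=\{\xi:\ \xi_{2k}=\xi_{2k-1}/k\text{ for all }k\ge1\}.$$

Then (R) holds by Example 3.6. However, $e_{2k-1}\in C_2$ and $d(e_{2k-1},C_3)\le1/k$, while $C_2\cap C_3=\{0\}$. So $(C_2,C_3)$ is not boundedly regular.

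For subspaces, Kopecká had already shown that innate regularity is not necessary for norm convergence [13, Example 5.3]. Building on the divergence constructions of [14, 15], she also showed that bounded regularity of the whole tuple alone is not sufficient [13, Example 5.4]. Thus (R) cannot be reduced to the single case $J=\{1,\dots,N\}$.
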